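# Inclusion–Exclusion Analysis of Extended Delivery Time for Non-work-preserving Cognitive Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract—** A secondary user in an interweave cognitive radio system must give up the channel whenever the primary user returns. Under the non-work-preserving strategy, the interrupted packet is then sent again from its beginning. For a fixed transmission time and exponential busy and idle periods, Usman, Yang and Alouini found the distribution of the resulting extended delivery time. They treated continuous sensing, perfect periodic sensing, and a model of imperfect periodic sensing that ignores a return of the primary user during missed detections. We give a short proof of all their densities, with misprints corrected. One inclusion–exclusion identity covers every case, and no transform inversion, partial fraction expansion or induction is needed. We also recover the moment generating function and the service time moments used in queuing analysis.

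**Index Terms—** Cognitive radio, extended delivery time, spectrum sensing, inclusion–exclusion, service time.

## I. Introduction

Licensed frequency bands are often idle, and cognitive radio lets other users take advantage of this. In the interweave implementation, a secondary user (SU) transmits only while the primary user (PU) is silent. A packet may therefore need several attempts, separated by periods of waiting. The time from the moment a packet is ready until its delivery is called the extended delivery time (EDT). In this paper, we give a simpler proof of the main result of Usman, Yang and Alouini [1], the explicit EDT distribution when interrupted packets must be repeated in full.

### A. Previous Work

Service that restarts after an interruption has mostly been studied through transforms, as in [2] and [3]. Tail asymptotics are derived in [4], and generating functions and exponential approximations in [5]. For a two-state Markov component, [6] treats the occurrence of an overlong sojourn as a first passage problem.

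For cognitive radio, [7] finds the EDT distribution when interrupted work is preserved. The non-work-preserving case is solved in [1]; see also the later article [8]. Our comparisons refer to the text of [1], which contains the only derivation of these formulas that we have seen. It obtains six probability density functions (PDFs), one for each sensing scenario and initial PU state, by expanding and inverting six moment generating functions (MGFs). For continuous sensing, it also resums a double series and applies a partial fraction formula, which is proved by induction from three auxiliary identities.

The tools used below are classical. Selecting some long intervals and removing a fixed length from each is the inclusion–exclusion method for random spacings [9] and success runs [10], [11]. When all waiting slots have length zero, our problem becomes the wait for a long gap in Poisson traffic [12]. The integral in Section III-B is the one used by Hermite and Padé to approximate the exponential function [13], [14]. We prove what we use.

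### B. Contribution

We let the SU keep accessing the channel forever, so that its access instants do not depend on the packet length. Inclusion–exclusion then expresses the waiting time distribution through these instants. This is the time-domain counterpart of the binomial expansion in [1], performed once, before a sensing scenario is chosen.

The benefit is that the terms can now be recognized directly. With continuous sensing, the access instants are the ends of PU busy periods, whose rate is a two-state transition probability divided by the mean busy period. This observation and one elementary integral replace the resummation, the partial fraction formula and the inversion. With periodic sensing, each access instant is an Erlang variable plus a multiple of the sensing interval, and the four remaining PDFs follow by substitution.

Section II sets up the model, and Section III contains the whole proof of the six PDFs. Section IV gives the MGF and service time moments, and Section V concludes. The Appendix matches our formulas with those of [1] and lists the misprints in the latter.

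## II. System Model and Problem Formulation

We use the model of [1]. The PU alternates between independent exponential busy (on) and idle (off) periods with means $\lambda$ and $\mu$. A packet arrives at $t=0$ and needs a fixed uninterrupted transmission time $T>0$, written $T_{tr}$ in [1]. Put

$$
q=e^{-T/\mu},\qquad \alpha=\frac1\lambda+\frac1\mu .
$$

Let $\sigma=1$ if the PU is on at $t=0$, and $\sigma=0$ otherwise. The probability $P_\sigma(t)$ that it is on at time $t$ solves $P'=(1-P)/\mu-P/\lambda$ with $P(0)=\sigma$. Hence

$$
P_0(t)=\frac{\lambda(1-e^{-\alpha t})}{\lambda+\mu},\qquad
P_1(t)=\frac{\lambda+\mu e^{-\alpha t}}{\lambda+\mu}. \tag{1}
$$

The SU first acquires the channel after a delay $Y_0$. It then has a transmission slot of length $X_1$, ended by the return of the PU, followed by a waiting slot of length $Y_1$, and so on. We continue this sequence even after the packet has been delivered. Given $\sigma$, all these variables are independent, and each $X_j$ is exponential with mean $\mu$. The sensing scenario determines the laws of the $Y_j$:

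| Sensing | $Y_j$ for $j\ge1$, and $Y_0$ if $\sigma=1$ | $Y_0$ if $\sigma=0$ |
|---|---|---|
| Continuous | exponential with mean $\lambda$ | $0$ |
| Perfect periodic | $T_sG$ | $0$ |
| Imperfect periodic | $T_s(G+D)$ | $T_sD$ |

Here $T_s>0$ is the sensing interval. The variable $G$ counts sensing intervals until the channel is idle at a sensing instant, and $D$ counts missed detections. They are independent, with

$$
\Pr[G=n]=(1-\beta)\beta^{n-1}\quad(n\ge1),\qquad \Pr[D=m]=(1-p_e)p_e^m\quad(m\ge0),
$$

where $\beta=P_1(T_s)$ and $0\le p_e<1$. The last row includes two assumptions made in [1]: a busy channel is never sensed as idle, and a return of the PU during missed detections is ignored.

The access instants $S_k$ and the time $T_w$ at which the successful transmission starts are

$$
S_k=Y_0+\sum_{j=1}^k(X_j+Y_j),\qquad T_w=S_K,\qquad K=\min\{k\ge0:X_{k+1}>T\}. \tag{2}
$$

The EDT is $T_{ED}=T_w+T$. Let $f_\sigma$ be the PDF of $T_w$ given $\sigma$. For a packet that finds the PU in its stationary state,

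$$
f_{T_{ED}}(t)=\frac{\lambda}{\lambda+\mu}f_1(t-T)+\frac{\mu}{\lambda+\mu}f_0(t-T). \tag{3}
$$

**The result to be proved** is that, in this model, $f_0$ and $f_1$ are given by Eqs. (11) and (12) for continuous sensing, by Eqs. (16) and (17) for perfect periodic sensing, and by Eq. (18) for imperfect periodic sensing.

We write $u$ for the unit step, $\delta$ for the unit impulse and $*$ for convolution. Identities between PDFs are identities between measures. The hypergeometric series ${}_aF_b$ has initial term $1$, and the ratio of term $r+1$ to term $r$ is $\frac{z}{r+1}\prod_j(A_j+r)/\prod_j(B_j+r)$, where $A_j$ and $B_j$ are its upper and lower parameters. With an upper parameter $-N$, for an integer $N\ge0$, it stops at $r=N$.

## III. Extended Delivery Time Analysis

We first derive an identity valid for all three sensing scenarios, and then evaluate it for each. The initial state $\sigma$ is fixed throughout.

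### A. General Sensing

Let $L_j$ be the indicator of $X_j>T$. For a bounded Borel set $B$, Eq. (2) gives

$$
\Pr[T_w\in B]=\sum_{k\ge0}E\Big[\mathbf 1\{S_k\in B\}\,L_{k+1}\prod_{j=1}^k(1-L_j)\Big]. \tag{4}
$$

The factor $L_{k+1}$ is independent of the others and contributes $q$. Expanding the product gives one term for each subset of the first $k$ transmission slots.

Consider a subset of size $i$. All its slots exceed $T$ with probability $q^i$. Given this event, their excesses over $T$ are again independent exponentials with mean $\mu$, so the law of $S_k$ is simply shifted by $iT$. The subset therefore contributes $(-1)^iq^{i+1}\Pr[S_k+iT\in B]$. There are $\binom ki$ such subsets, and so

$$
\boxed{\,f_\sigma(t)=\sum_{i\ge0}(-1)^iq^{i+1}h_i(t-iT),\qquad h_i=\sum_{k\ge i}\binom ki f_{S_k}.\,} \tag{5}
$$

The rearrangement is justified because, for $t\ge0$,

$$
\Pr[S_k\le t]\le\Pr[X_1+\dots+X_k\le t]\le \frac{(t/\mu)^k}{k!},
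$$

which makes $\sum_k2^k\Pr[S_k\le t]$ finite. Note that $h_i$ does not depend on $T$, and that only indices $i\le t/T$ contribute to Eq. (5).

### B. Continuous Sensing

Let $c$ be the PDF of one cycle $X_1+Y_1$, and put $v=\sum_{d\ge1}c^{*d}$. We have $f_{S_k}=f_{Y_0}*c^{*k}$. There are $\binom ki$ ways to write $k=d_0+\dots+d_i$ with $d_0\ge0$ and $d_1,\dots,d_i\ge1$, so

$$
h_i=h_0*v^{*i}. \tag{6}
$$

Now $h_0=\sum_kf_{S_k}$, and the positive access instants are exactly the ends of the busy periods. A busy period ends at the constant rate $1/\lambda$. Thus the PDF of its end, at $t$, is $1/\lambda$ times the probability that it is in progress at $t$. Summing over busy periods gives $h_0(t)=P_\sigma(t)/\lambda$ for $t>0$. For $\sigma=0$ we also have $h_0=\delta+v$ by definition. Eq. (1) therefore yields

$$
v(t)=\frac{1-e^{-\alpha t}}{\lambda+\mu}\,u(t),\qquad
h_0=\begin{cases}\delta+v,&\sigma=0,\\ v+\mu v',&\sigma=1.\end{cases} \tag{7}
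$$

It remains to find the convolution powers of $v$. Put $g_i=(-1)^iv^{*(i+1)}$. The function $\lambda\mu v$ is the convolution of $u(t)$ and $e^{-\alpha t}u(t)$, whose $(i+1)$-fold convolution powers are $t^iu(t)/i!$ and $t^ie^{-\alpha t}u(t)/i!$. Hence

$$
g_i(t)=\frac{u(t)}{(\lambda\mu)^{i+1}(i!)^2}\int_0^t x^i(x-t)^ie^{-\alpha x}\,dx. \tag{8}
$$

For real $y$, expanding $(x+y)^i$ gives

$$
\int_0^\infty x^i(x+y)^ie^{-\alpha x}\,dx
=\sum_{r=0}^i\binom ir\frac{(2i-r)!\,y^r}{\alpha^{2i-r+1}}
=\frac{(2i)!}{\alpha^{2i+1}}\,\Phi_i(\alpha y), \tag{9}
$$

where $\Phi_i(z)={}_1F_1(-i;-2i;z)$ and $\Phi_0=1$. Write the integral in Eq. (8) as $\int_0^\infty-\int_t^\infty$. The first part is Eq. (9) at $y=-t$. After the shift $x\mapsto x+t$, the second is $e^{-\alpha t}$ times Eq. (9) at $y=t$. Thus

$$
g_i(t)=\binom{2i}{i}\frac{(\lambda\mu)^i}{(\lambda+\mu)^{2i+1}}
\Big[\Phi_i(-\alpha t)-e^{-\alpha t}\Phi_i(\alpha t)\Big]u(t). \tag{10}
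$$

When the PU is initially off, Eqs. (6) and (7) give $h_0=\delta+g_0$ and $(-1)^ih_i=g_i-g_{i-1}$ for $i\ge1$. Eq. (5) becomes

$$
\boxed{\,f_0(t)=q\,\delta(t)+\sum_{i\ge0}q^{i+1}\Big[g_i(t-iT)-q\,g_i\big(t-(i+1)T\big)\Big].\,} \tag{11}
$$

When the PU is initially on, they give $(-1)^ih_i=g_i+\mu g_i'$, since $v(0)=0$ implies $v'*v^{*i}=(v^{*(i+1)})'$. Hence

$$
\boxed{\,f_1(t)=\sum_{i\ge0}q^{i+1}\big(g_i+\mu g_i'\big)(t-iT).\,} \tag{12}
$$

### C. Perfect Periodic Sensing

The sum $X_1+\dots+X_k$ has the Erlang PDF $e_k$, and a sum of $r$ independent copies of $G$ has the negative binomial law $b_r$:

$$
e_k(x)=\frac{x^{k-1}e^{-x/\mu}}{(k-1)!\,\mu^k}\,u(x),\qquad
b_r(n)=\binom{n-1}{r-1}(1-\beta)^r\beta^{n-r}. \tag{13}
$$

These expressions apply for $k\ge1$ and $1\le r\le n$. We set $e_0=\delta$ and $b_0(0)=1$, with $b_r(n)=0$ in all other cases.

The waiting time $Y_0+\dots+Y_k$ contains $k+\sigma$ copies of $G$. Thus $f_{S_k}(t)=\sum_nb_{k+\sigma}(n)e_k(t-nT_s)$, and Eq. (5) reads

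$$
f_\sigma(t)=\sum_{n\ge0}\sum_{i\ge0}(-1)^iq^{i+1}\sum_{k\ge i}\binom ki b_{k+\sigma}(n)\,e_k(t-nT_s-iT). \tag{14}
$$

This is already an explicit finite sum on every bounded interval. To put it in the form of [1], set

$$
x_{n,i}=t-nT_s-iT,\qquad z_{n,i}=-\frac{1-\beta}{\beta}\,\frac{x_{n,i}}{\mu}.
$$

The terms with $k=0$ are impulses. The rest of the inner sum runs over $\max(i,1)\le k\le n-\sigma$, and for $x_{n,i}>0$ the ratio of term $k+1$ to term $k$ is

$$
\frac{k+1}{k+1-i}\cdot\frac{k+\sigma-n}{k+\sigma}\cdot\frac{z_{n,i}}{k}. \tag{15}
$$

With $k=\max(i,1)+r$, this is the term ratio of a hypergeometric series in $r$. Factoring out the first term and reading off the parameters, we obtain

$$
\boxed{\begin{aligned}
f_0(t)={}&q\,\delta(t)+q\sum_{n\ge1}b_1(n)\,e_1(x_{n,0})\,{}_1F_1(1-n;1;z_{n,0})\\
&+\sum_{n\ge1}\sum_{i=1}^n(-1)^iq^{i+1}b_i(n)\,e_i(x_{n,i})\,{}_2F_2(i+1,i-n;i,i;z_{n,i})
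\end{aligned}} \tag{16}
$$

and

$$
\boxed{\begin{aligned}
f_1(t)={}&q\sum_{n\ge1}b_1(n)\,\delta(t-nT_s)+q\sum_{n\ge2}b_2(n)\,e_1(x_{n,0})\,{}_1F_1(2-n;2;z_{n,0})\\
&+\sum_{n\ge2}\sum_{i=1}^{n-1}(-1)^iq^{i+1}b_{i+1}(n)\,e_i(x_{n,i})\,{}_1F_1(i+1-n;i;z_{n,i}).
\end{aligned}} \tag{17}
$$

### D. Imperfect Periodic Sensing

For either initial state, $S_k$ now also contains $k+1$ independent copies of $T_sD$. Their sum equals $mT_s$ with probability $\binom{m+k}{k}(1-p_e)^{k+1}p_e^m$. Eq. (5) therefore gives, for $\sigma=0,1$,

$$
\boxed{\begin{aligned}
f_\sigma(t)=\sum_{n,m,k\ge0}\ \sum_{i=0}^k&(-1)^iq^{i+1}\binom ki\,b_{k+\sigma}(n)\binom{m+k}{k}(1-p_e)^{k+1}p_e^m\\
&\times e_k\big(t-(n+m)T_s-iT\big).
\end{aligned}} \tag{18}
$$

This completes the proof of all six PDFs, and Eq. (3) gives the EDT distribution in each scenario. ∎

## IV. Application to Secondary Queuing Analysis

For completeness, we record the MGF and the service time moments that [1] uses in its queuing model. They play no part in the proof above.

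Let $R=T_{ED}-Y_0$ be the time from the first access to delivery, which is independent of $Y_0$ given $\sigma$. Let $C(s)=E[e^{sY_1}]/(1-\mu s)$ be the MGF of a cycle. Since $E[e^{sX_1}(1-L_1)]=(1-qe^{sT})/(1-\mu s)$, summing over $K$ as in [1] gives

$$
E[e^{sR}]=\frac{qe^{sT}}{1-(1-qe^{sT})C(s)},\qquad
E[e^{sT_{ED}}]=E[e^{sY_0}]\,E[e^{sR}]. \tag{19}
$$

This holds for $s\le0$ and for small positive $s$. The reciprocal of the first expression is $1-(C(s)-1)(e^{-sT}/q-1)$. Put $\rho=1/q-1$ and $c_j=E[(X_1+Y_1)^j]$. Expansion to second order yields

$$
E[R]=\rho c_1,\qquad E[R^2]=\rho c_2+2\rho^2c_1^2-\frac{2Tc_1}{q}. \tag{20}
$$

For perfect periodic sensing,

$$
c_1=\mu+\frac{T_s}{1-\beta},\qquad c_2=2\mu c_1+T_s^2\,\frac{1+\beta}{(1-\beta)^2}.
$$

Eq. (20) is then [1, Eqs. (35), (39)], and adding an independent waiting slot gives [1, Eqs. (36), (41)]. The mean queuing delay in [1] comes from inserting these moments into a formula of [7], which is a separate result and is not rederived here.

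## V. Conclusion

We proved the EDT distributions of [1], under the same model assumptions, from one inclusion–exclusion identity. Its only probabilistic input, besides independence, is that an exponential slot known to exceed $T$ is $T$ plus a fresh exponential slot. Continuous sensing then requires a two-state transition probability and one integral. Periodic sensing requires only the Erlang and negative binomial laws.

## Appendix

Here we compare our formulas with the six PDFs printed in [1].

*Continuous sensing, PU off.* Inserting Eq. (10) into Eq. (11) gives [1, Eq. (13)], with one correction. The two factors $e^{-\alpha t}$ inside the printed sum must be $e^{-\alpha(t-iT)}$ and $e^{-\alpha(t-(i+1)T)}$, respectively.

*Continuous sensing, PU on.* Differentiating Eq. (10) gives, for $t>0$,

$$
\begin{aligned}
(g_i+\mu g_i')(t)=\binom{2i}{i}\frac{(\lambda\mu)^i}{(\lambda+\mu)^{2i+1}}\Big[&\Phi_i(-\alpha t)+\frac\mu\lambda e^{-\alpha t}\Phi_i(\alpha t)\\
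&-\Big(1+\frac\mu\lambda\Big)\big(\Phi_i'(-\alpha t)+e^{-\alpha t}\Phi_i'(\alpha t)\big)\Big].
\end{aligned}
$$

Here $\Phi_0'=0$, and $\binom{2i}{i}\Phi_i'(z)=\binom{2i-1}{i}\,{}_1F_1(1-i;1-2i;z)$ for $i\ge1$. Thus Eq. (12) is [1, Eq. (17)], except that the two terms containing $e^{-\alpha(t-iT)}$ inside the printed sum must have their signs reversed.

These corrections can be checked independently of Section III. With continuous sensing, both PDFs are continuous for $t>0$, because after a failed first attempt $T_w$ contains two independent summands with bounded densities. At $t=T$, however, the printed expressions jump by

$$
\frac{2q^2\lambda\mu(1-e^{-\alpha T})}{(\lambda+\mu)^3}
\qquad\text{and}\qquad
\frac{2q^2\mu(\lambda-\mu)}{(\lambda+\mu)^3},
$$

respectively.

*Periodic sensing.* Eqs. (16) and (17) are [1, Eqs. (22), (25)]. Eq. (18) with $\sigma=0$ and $\sigma=1$ is [1, Eqs. (30), (33)], where the index $k$ is our $k+1$ and the impulses are listed separately. All four printed formulas leave implicit the unit steps contained in $e_k$. In addition, $t^{i-1}$ in [1, Eq. (25)] must be $(t-nT_s-iT)^{i-1}$, in agreement with [1, Eq. (33)] at $p_e=0$.
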